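# ON THE WORST-CASE RATE OF CONVERGENCE OF THE PIRONNEAU–POLAK METHOD OF CENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The modified method of centers of Pironneau and Polak is studied on convex, twice continuously differentiable problems with a strictly feasible point. Let $\lambda$ be the least normalized multiplier of the cost, $m>0$ a lower bound on the curvature of the normalized Lagrangians in critical directions, and $L$ a bound on the Hessians at the solution. It is shown that the cost converges with asymptotic root rate at most $1-\min\{\lambda/2,m\}/(L+1)$. For a strongly convex cost, this replaces the factor $\lambda^2$ in the classical bound by a constant multiple of $\lambda$. The order of the new bound is best possible when $\lambda<1$ and $L\ge\max\{2,m/\lambda\}$.

It is also shown that, with exact line search and a unique, strictly complementary multiplier, the worst-case rate equals the Kantorovich ratio $((L-m)/(L+m))^2$ when $2m<\lambda<1$ and $L$ exceeds a threshold depending on $\lambda$ and $m$. For fixed $\lambda<1$ and $m\ge\lambda/2$, the worst-case rate in this setting is $1-(2\lambda+o(1))/L$ as $L\to\infty$.

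## INTRODUCTION

Methods of centers originate with Huard [4]. Pironneau and Polak [8] proposed a version which keeps all iterates feasible and needs one quadratic program and one line search per iteration. Suppose that the problem is convex and strictly feasible, that the Hessian of the cost is bounded below near the solution by $m^0\in(0,1)$, and that all Hessians are bounded there by $L\ge1$. Their Theorem 3-50 bounds the limiting ratio of successive cost errors by
$$1-\lambda^2m^0/L .$$
Here $1/\lambda$ is one plus the largest sum of Kuhn–Tucker multipliers. One factor $\lambda$ comes from Huard's theoretical method, whose rate is $1-\lambda$. The other comes from the lower bound $m=\lambda m^0$ on the curvature of the normalized Lagrangian.

Chaney [2] extended linear convergence of this algorithm to nonconvex problems satisfying a second order sufficiency condition. Polak, Trahan and Mayne [9] allowed infeasible starting points, and Wiest and Polak [11] changed the search direction to gain speed. More recently, Zhang and Lan [12] and Lin and Zhang [6] obtained accelerated rates, involving the square root of a condition number, for different algorithms whose iterates need not be feasible. Our subject is the rate of the algorithm of [8] itself, for which we know of no earlier matching upper and lower bounds.

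We shall show that the two sources of slowness do not multiply. Under hypotheses weaker than those of [8], the asymptotic number of iterations per digit is at most of order $(L+1)(1/\lambda+1/m)$, whereas [8] gives $L/(\lambda m)$. This also holds for the implementable line search of [8].

We shall then find the exact worst-case rate for exact line search and a unique, strictly complementary multiplier, when $2m<\lambda<1$ and $L$ is sufficiently large. It is the ratio found by Kantorovich [5] for unconstrained steepest descent, and by Luenberger [7] for gradient projection along geodesics of the constraint surface.

Section I collects estimates for one iteration, starting from the duality relations of [8]. Section II proves the general bound by adding a squared distance to the cost error, a familiar device for gradient methods. Section III obtains the exact rate. There we rescale the iterates and follow their components along eigenvectors, as Akaike [1] did for steepest descent. The lower bounds come from an example in the appendix.

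## SECTION I. PRELIMINARIES

Consider the problem
$$\min\{f^0(z)\mid f^j(z)\le0,\ j=1,\dots,p\},\qquad z\in\mathbb R^n. \tag{1-1}$$
For a solution $\hat z$, let $J=\{j\ge1\mid f^j(\hat z)=0\}$ and $I=J\cup\{0\}$. Let $A_j$ be the Hessian of $f^j$ at $\hat z$, and let $\Sigma$ be the unit simplex of $\mathbb R^{p+1}$. Define the optimal multipliers and the critical cone by
$$\begin{aligned}\Lambda&=\Big\{v\in\Sigma\ \Big|\ \sum_j v^j\nabla f^j(\hat z)=0;\ v^j=0\text{ for }j\notin I\Big\},\\ K&=\{y\mid\langle\nabla f^j(\hat z),y\rangle\le0,\ j\in I\},\end{aligned} \tag{1-2}$$
and put $H_v=\sum_jv^jA_j$.

**1-3 Assumptions.** Throughout the paper:

i) the functions $f^j$ are convex and twice continuously differentiable;

ii) problem 1-1 has a solution $\hat z$, and some point satisfies all its constraints strictly;

iii) $m>0$, and $\langle y,H_vy\rangle\ge m\|y\|^2$ for all $v\in\Lambda$ and $y\in K$;

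iv) $\|A_j\|\le L$ for $j\in I$.

We use two standard consequences of (i) and (ii); see [8, Lemma 1-12 and the proof of Lemma 1-31]. First, a feasible point having a multiplier as in 1-2 is optimal. Second, $\Lambda$ is nonempty and compact, and
$$\lambda=\min\{v^0\mid v\in\Lambda\}>0 .$$
This number is called $\lambda^0$ in [8]. The hypotheses of [8, Theorem 3-50] imply 1-3 with $m=\lambda m^0$.

For a feasible point $z$, write
$$x=z-\hat z,\qquad \Delta=f^0(z)-f^0(\hat z),\qquad s^0=0,\qquad s^j=-f^j(z)\quad(j\ge1).$$
For $v\in\Lambda$, the convex function $\sum v^jf^j$ is minimized at $\hat z$. Hence
$$0\le v^0\Delta-\sum_jv^js^j=\tfrac12\langle x,H_vx\rangle+o(\|x\|^2). \tag{1-4}$$

**1-5 Lemma.** As $z\to\hat z$ through feasible points, $\|x\|^2=O(\Delta)$. The solution is unique, and the feasible level sets of $f^0$ are compact.

**Proof.** If the first assertion fails, then along some sequence $\Delta/\|x\|^2\to0$ and $x/\|x\|\to y$. First order expansion gives $y\in K$, and 1-4 gives $\langle y,H_vy\rangle\le0$, contrary to (iii). Thus $\hat z$ is an isolated point of the convex solution set, and so its only point. Finally, a closed convex function with one nonempty bounded level set has all its level sets bounded [10, Corollary 8.7.1]. ∎

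At a feasible point $z$, let $(h^0,h)$ solve
$$\min\{h^0+\tfrac12\|h\|^2\mid -s^j+\langle\nabla f^j(z),h\rangle\le h^0,\ j=0,\dots,p\}, \tag{1-6}$$
and put $w=-h^0$. The solution is characterized by the existence of $u\in\Sigma$ such that
$$h=-\sum_ju^j\nabla f^j(z),\qquad \langle\nabla f^j(z),h\rangle\le s^j-w,\ \text{ with equality if }u^j>0. \tag{1-7}$$
Summing with weights $u^j$, we get
$$w=\sigma+q,\qquad\text{where }\ \sigma=\sum_ju^js^j,\quad q=\|h\|^2. \tag{1-8}$$
If $h=0$, then 1-7 with $j=0$ forces $w=\sigma=0$, so that $z=\hat z$. For $z\ne\hat z$, define
$$\phi^j(t)=f^j(z+th)-f^j(z)-s^j,\qquad\theta(t)=\max_{0\le j\le p}\phi^j(t).$$
The function $\theta$ is convex and $\theta(0)=0$. By Lemma 1-5 it attains its minimum on $t\ge0$. Let $\mu$ be any minimizer, and put $d=-\theta(\mu)$.

**1-9 Algorithm** (Pironneau and Polak).

*Step 0.* Choose a feasible $z_0$ and $\omega\in(0,1]$. Set $i=0$.

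*Step 1.* Solve 1-6 at $z_i$. Stop if $w=0$.

*Step 2.* Set $z_{i+1}=z_i+th$ for some $t\in[\omega\mu,\mu]$. Increase $i$ and return to Step 1.

The case $\omega=1$ is algorithm 3-9 of [8]. The finite Golden Section search of [8], with parameter $\beta$, is covered by $\omega=\beta/(1+\beta)$; see [8, 3-67]. The *rate* of an infinite sequence is
$$\rho=\limsup_{i\to\infty}\Delta(z_i)^{1/i}.$$

**1-10 Lemma.** Every infinite sequence generated by 1-9 converges to $\hat z$.

**Proof.** On a feasible level set, $h$ is bounded. Let $L'\ge1$ bound all Hessians on the corresponding segments $[z,z+h]$. By 1-7, $\theta(t)\le-tw+t^2L'q/2$ for $0\le t\le1$. Taking $t=1/L'$, and noting that $z+\mu h$ is feasible, we obtain
$$w\le2L'd\le2L'\Delta. \tag{1-11}$$
By convexity of $\theta$, each iteration preserves feasibility and lowers the cost by at least $\omega d$. Hence $w\to0$, so that $h\to0$ and $\sigma\to0$. Every accumulation point of $\{z_i\}$ therefore has a multiplier, and equals $\hat z$. ∎

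In the next two lemmas, $z$ tends to $\hat z$ along any sequence of feasible points different from $\hat z$.

**1-12 Lemma.** Eventually $u^j=0$ for $j\notin I$, and all accumulation points of $u$ lie in $\Lambda$. Moreover $w=O(\Delta)$, $\Delta=O(w)$ and $\mu=O(1)$.

**Proof.** By 1-11, $w=O(\Delta)$, and so $h\to0$. The assertions about $u$ follow from 1-7. In particular $\liminf u^0\ge\lambda$. Convexity of $\sum u^jf^j$ gives
$$u^0\Delta\le\sigma-\langle h,x\rangle\le w+\sqrt w\,O(\sqrt\Delta),$$
whence $\Delta=O(w)$.

If $u^j>0$, convexity also gives $0\ge\phi^j(\mu)\ge-s^j+\mu(s^j-w)$. Thus
$$(\mu-1)s^j\le\mu w\qquad\text{whenever }u^j>0. \tag{1-13}$$
If $\mu\ge2/u^0$, it follows that
$$\sigma\le\frac{1-u^0}{1-u^0/2}\,w\le(1-u^0/2)w,$$
and therefore $q\ge u^0w/2$. But Lemma 1-5, applied to $z$ and $z+\mu h$, gives $\mu^2q=O(\Delta)=O(w)$. Hence $\mu$ is bounded. ∎

On bounded intervals of $t$, the indices $j\notin I$ eventually have no effect on $\theta$. For $j\in I$, uniformly on such intervals,
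$$\phi^j(t)=-s^j+t\langle\nabla f^j(z),h\rangle+\tfrac12t^2\langle h,A_jh\rangle+o(\Delta). \tag{1-14}$$
The corresponding expansion of the derivative $\dot\phi^j(t)$ also has error $o(\Delta)$.

**1-15 Lemma.** The line search satisfies
$$d\ge tw-\tfrac12t^2Lq-o(\Delta)\qquad(0\le t\le1), \tag{1-16}$$
$$d\ge\min\{1,\mu/2\}\,w-o(\Delta), \tag{1-17}$$
$$\mu\ge1/(L+1)-o(1). \tag{1-18}$$

**Proof.** Inequality 1-16 follows from 1-7 and 1-14.

Since $d>0$, we have $\mu>0$. Thus some $j\in I$ has $\phi^j(\mu)=-d$ and $\dot\phi^j(\mu)\le0$. By convexity and 1-7, $\dot\phi^j(0)\le\min\{0,s^j-w\}$. By 1-14,
$$d=s^j-\tfrac\mu2\big[\dot\phi^j(0)+\dot\phi^j(\mu)\big]+o(\Delta)\ge s^j+\tfrac\mu2\max\{0,w-s^j\}-o(\Delta).$$
This implies 1-17.

For 1-18, suppose that $\mu<1$. Some $j\in I$ has $\phi^j(\mu)=-d$ and $\dot\phi^j(\mu)\ge0$, so that $s^j\ge w-\mu Lq-o(\Delta)$. Since $u^0>0$ eventually, $\dot\phi^0(0)=-w$, and
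$$-\mu w\le\phi^0(\mu)\le\phi^j(\mu)\le-(1-\mu)s^j-\mu w+\tfrac12\mu^2Lq+o(\Delta).$$
Eliminating $s^j$ and using $q\le w$, we get $(1-\mu)w\le\mu Lw+o(\Delta)$. As $\Delta=O(w)$, this proves 1-18. ∎

## SECTION II. A BOUND WHICH IS LINEAR IN THE MULTIPLIER

The last paragraph of the appendix exhibits feasible points, arbitrarily near the solution, at which one iteration removes at most a fraction $4\lambda^2m^0/L$ of the cost error. We therefore measure progress by
$$V(z)=\tfrac12\|z-\hat z\|^2+2\Delta(z).$$
Put
$$m'=\min\{m,\lambda/2\},\qquad\kappa=\frac{2\lambda m'}{\lambda+2m'}\ge m'.$$

**2-1 Theorem** (linear convergence). Under assumptions 1-3, every infinite sequence generated by algorithm 1-9 satisfies
$$\rho\le\limsup_{i\to\infty}\frac{V(z_{i+1})}{V(z_i)}\le1-\frac{\omega\kappa}{L+1}\le1-\frac{\omega\min\{\lambda/2,m\}}{L+1}. \tag{2-2}$$

Under the hypotheses of [8, Theorem 3-50], with $\omega=1$, this gives
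$$\rho\le1-\frac{\lambda\min\{1/2,m^0\}}{L+1}<1-\frac{\lambda m^0}{4L}.$$
The bound $1-\kappa/(L+1)$ is smaller than that of [8] whenever $\lambda\le1/4$, and for every $\lambda$ when $m^0<(L-1)/(2L+2)$.

For the proof we use the convex function
$$W(t)=\tfrac12\|x+th\|^2+2[\Delta+\theta(t)],$$
which satisfies $W(0)=V(z)$ and $W(t)\ge V(z+th)$. The main step is to estimate its decrease at $t=\mu$.

**2-3 Lemma.** Let $z\to\hat z$ as in Lemma 1-12, and suppose that $u\to v$. Put $\ell=\frac12\langle x,H_vx\rangle$. Then
$$W(0)-W(\mu)\ge\min\{\mu,1\}(v^0\Delta+\ell)-o(\Delta).$$

**Proof.** Taylor's formula gives
$$\langle\nabla f^j(z),x\rangle=f^j(z)-f^j(\hat z)+\tfrac12\langle x,A_jx\rangle+o(\Delta).$$
Summing with weights $u^j$, we find $-\langle h,x\rangle=v^0\Delta-\sigma+\ell+o(\Delta)$. Therefore
$$W(0)-W(\mu)=\mu(v^0\Delta-\sigma+\ell)-\tfrac12\mu^2q+2d+o(\Delta). \tag{2-4}$$
If $\mu\le2$, then 1-17 gives $2d\ge\mu\sigma+\frac12\mu^2q-o(\Delta)$, and the lemma follows.

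Suppose that $\mu>2$. By 1-13, $s^j\le2w$ whenever $u^j>0$. Eventually this includes every $j$ with $v^j>0$. Consequently $\sum v^js^j=\sigma+o(\Delta)$, and 1-4 becomes
$$v^0\Delta=\sigma+\ell+o(\Delta). \tag{2-5}$$
Summing the equalities in 1-7 with weights $v^j$, we obtain
$$\langle H_vx,h\rangle=\sum_jv^j\langle\nabla f^j(z),h\rangle+o(\Delta)=-q+o(\Delta).$$
Let $c=\langle h,H_vh\rangle$. By 1-14 and 1-17,
$$-\sigma-\mu q+\tfrac12\mu^2c+o(\Delta)=\sum_jv^j\phi^j(\mu)\le-d\le-w+o(\Delta),$$
so that $\mu^2c\le2(\mu-1)q+o(\Delta)$. Now $H_v$ is positive semidefinite, and $t=\mu^2/(2\mu-2)$ is bounded. Hence
$$0\le\tfrac12\langle x+th,H_v(x+th)\rangle=\ell-tq+\tfrac12t^2c+o(\Delta)\le\ell-\tfrac12tq+o(\Delta).$$
That is, $\frac12\mu^2q\le2(\mu-1)\ell+o(\Delta)$. Substituting this, 2-5 and 1-17 into 2-4, we get
$$W(0)-W(\mu)\ge2\ell+2w-o(\Delta)\ge v^0\Delta+\ell-o(\Delta).\qquad∎$$

**Proof of Theorem 2-1.** Take a subsequence realizing the upper limit of $V(z_{i+1})/V(z_i)$. Refine it so that $u\to v\in\Lambda$ and $x/\sqrt\Delta\to y$. For $j\in I$ we have $\langle\nabla f^j(\hat z),x\rangle\le O(\Delta)$, so $y\in K$. Thus, by (iii) and 1-4,
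$$\ell\ge\tfrac12m'\|x\|^2-o(\Delta),\qquad v^0\Delta\ge\ell-o(\Delta).$$
The number $\alpha=2\kappa/\lambda$ satisfies $\alpha\le1$ and $(2-\alpha)m'=\kappa$. Therefore
$$v^0\Delta+\ell\ge\alpha\lambda\Delta+(2-\alpha)\ell-o(\Delta)\ge\kappa V-o(\Delta).$$
By Lemma 2-3 and 1-18, $W(0)-W(\mu)\ge[\kappa/(L+1)-o(1)]V$. Convexity of $W$ then gives
$$W(0)-W(t)\ge\omega[W(0)-W(\mu)]\qquad\text{for }\omega\mu\le t\le\mu .$$
This proves the middle inequality of 2-2. The first follows from $\Delta\le V$, and the last from $\kappa\ge m'$. ∎

## SECTION III. THE EXACT RATE FOR REGULAR PROBLEMS

In this section $\omega=1$.

**3-1 Definition.** Problem 1-1 is *regular* if $J\ne\emptyset$ and $\Lambda$ consists of a single vector $v$, with $v^j>0$ for all $j\in I$.

This holds when there are active constraints, their gradients are linearly independent, and their Kuhn–Tucker multipliers are positive. For a regular problem $v^0=\lambda<1$, and $K$ is the subspace orthogonal to the vectors $\nabla f^j(\hat z)$, $j\in I$. Let $H:K\to K$ be $H_v$ followed by orthogonal projection onto $K$. It is symmetric, with eigenvalues in $[m,L]$. Put
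$$r_*=\frac{L-m}{L+m}.$$

**3-2 Theorem** (the Kantorovich ratio). Let $0<2m<\lambda<1$. There is a number $L_0$, depending only on $\lambda$ and $m$, with the following property. If $L\ge L_0$ and a regular problem satisfies 1-3 with these values of $\lambda,m,L$, then every infinite sequence generated by algorithm 1-9 with $\omega=1$ has $\rho\le r_*^2$.

Steps of length $1/(L+1)$, as guaranteed by 1-18, are only about half as long as this rate requires, so we must consider many iterations together. From a sequence which converges too slowly, we shall construct a limiting iteration with an infinite past. We then show in three lemmas that a small eigenvalue of $H$ takes part in it, that no large eigenvalue does, and that its steps are consequently at least $2/L$. This will contradict slow convergence.

Until the theorem is proved, suppose that $\rho>r^2$ for some $r\in(r_*,1)$. The words "for large $L$" always refer to a threshold depending only on $\lambda$ and $m$.

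**3-3 Lemma.** There are $x_k\in K$, $s_k^j\ge0$ ($j\in I$, with $s_k^0=0$) and $\mu_k$, for $k=0,-1,-2,\dots$, with the following properties. Suppress the index $k$, and define
$$h=-Hx,\quad q=\|h\|^2,\quad\ell=\tfrac12\langle x,Hx\rangle,\quad\sigma=\sum_jv^js^j,\quad w=\sigma+q,\quad\Delta=(\sigma+\ell)/\lambda,$$
$$\phi^j(t)=-(1-t)s^j-tw+\tfrac12t^2\langle h,A_jh\rangle,\qquad\theta=\max_{j\in I}\phi^j,\qquad d=-\theta(\mu).$$
Then $\mu$ minimizes $\theta$ on $t\ge0$, inequalities 1-16 to 1-18 hold without error terms, and $1\le\Delta_k\le r^{2k}$. For $k<0$, with the subscript $+$ denoting index $k+1$,
$$x_+=x-\mu Hx,\qquad s_+^j=-\phi^j(\mu)\ge d\quad(j\in J),\qquad\Delta_+\le\Delta-d. \tag{3-4}$$

**Proof.** The sequence $r^{-2i}\Delta(z_i)$ is unbounded, so it exceeds all its earlier values at infinitely many indices $N$. For these indices,
$$1\le\Delta(z_{N+k})/\Delta(z_N)\le r^{2k}\qquad(-N\le k\le0).$$
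At $z_{N+k}$, divide $x$ and $h$ by $\Delta(z_N)^{1/2}$, and divide $s^j$ ($j\in I$), $w$, $d$ and $\Delta$ by $\Delta(z_N)$. For fixed $k$, these quantities and $\mu$ are bounded, by 1-4, 1-11 and Lemmas 1-5 and 1-12. Choose a diagonal subsequence along which they converge for every $k$.

As in the proof of Theorem 2-1, the limits of $x$ lie in $K$. Since $u\to v$, equality eventually holds in 1-7 for all $j\in I$. Thus $\langle\nabla f^j(z),h\rangle=O(\Delta)$, and the limits of $h$ also lie in $K$. Projecting
$$h=-\sum_{j\in I}u^j\nabla f^j(\hat z)-H_vx+o(\|x\|)$$
onto $K$ gives $h=-Hx$ in the limit. The remaining assertions follow by passing to the limit in 1-4, 1-8, 1-14, Lemma 1-15, the update of the algorithm, and the inequality $\theta(\mu)\le\theta(t)$ for each fixed $t$. ∎

Let $x^\eta$ be the component of $x$ in the eigenspace of $H$ for the eigenvalue $\eta$, and let $q^\eta=\eta^2\|x^\eta\|^2$. Then $q=\sum q^\eta$ and $x_+^\eta=(1-\mu\eta)x^\eta$. Call $\eta$ *present* if $x_k^\eta\ne0$ for some $k$. Such a component is nonzero at all earlier indices. We can therefore fix $k_0$ so that every present component is nonzero for $k\le k_0$. From now on we consider only these indices, and sums over $\eta$ run over present eigenvalues.

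The inequality $\sum v^j\phi^j(\mu)\le-d$ reads
$$\sum_\eta q^\eta\big(\tfrac12\mu^2\eta-\mu+1\big)\le w-d. \tag{3-5}$$
Also, $\|x_k\|$ and $\Delta_k^{1/2}$ are $O(r^k)$ as $k\to-\infty$. Each contradiction below comes from the following fact.

**3-6 Observation.** No positive sequence $\{Q_k\}_{k\le k_0}$ satisfies both $Q_k=O(r^k)$ and $Q_{k+1}\le r_*Q_k$ for all $k<k_0$.

Indeed, these conditions give $Q_{k_0}\le r_*^{k_0-k}O(r^k)$, which tends to zero as $k\to-\infty$.

**3-7 Lemma.** For large $L$, some present eigenvalue is at most $(1+\lambda)/2$.

**Proof.** Suppose not. Define
$$Y=\sum_\eta\frac{\eta\|x^\eta\|^2}{2(\eta-\lambda)},\qquad U=Y+\Delta .$$
Then $0\le Y\le2\ell/(1-\lambda)$, so that $\Delta\le U\le\frac{1+\lambda}{1-\lambda}\Delta$. Since every present $\eta$ exceeds $1/2$, we have $q\ge\ell$, and hence $w\ge\lambda\Delta$. Direct calculation gives
$$Y_+-Y=\sum_\eta\frac{\mu(\mu\eta-2)}{2(\eta-\lambda)}q^\eta=\tfrac12\mu^2q-\mu(2-\mu\lambda)(\ell+\lambda Y). \tag{3-8}$$
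Fix $\varepsilon\in(0,1)$ with $(1-\varepsilon)\lambda>2m$.

*Short steps.* Let $\mu\le\varepsilon$. By 1-17, $\frac12\mu^2q\le\varepsilon d$. By 1-16 with $t=2/L$, $d\ge2\sigma/L$. Hence 3-8 and 1-18 give
$$U-U_+\ge\frac{2(1-\varepsilon)}{L+1}(\ell+\lambda Y+\sigma)=\frac{2(1-\varepsilon)\lambda}{L+1}U .$$

*Long steps.* Let $\mu>\varepsilon$. We claim that $Y_+-Y\le d/2$. Every bracket in 3-5 is positive, because it exceeds $(1-\mu/2)^2$. If $\mu>2$, then $d\ge w$, so 3-5 forces $q=0$, and the claim holds.

If $\mu\le2$, let $q'$ be the sum of the $q^\eta$ with $\mu\eta>2$. Their brackets in 3-5 exceed one, so $q'\le w-d\le(2-\mu)d/\mu$. Only these eigenvalues contribute positively to the sum in 3-8, and $\mu\eta-2\le\mu(\eta-\lambda)$. Thus
$$Y_+-Y\le\tfrac12\mu^2q'\le\tfrac12\mu(2-\mu)d\le d/2,$$
as claimed. It follows that
$$U-U_+\ge\frac d2\ge\frac{\varepsilon w}4\ge\frac{\varepsilon\lambda(1-\lambda)}{4(1+\lambda)}U .$$

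For large $L$, both kinds of step give $U_+\le(1-4m/L)U\le r_*^2U$. This contradicts 3-6 with $Q=U^{1/2}$. ∎

Let $\eta_1$ be the smallest present eigenvalue, and put $\gamma=\max\{\lambda,\sqrt{1-2m}\}<1$. Then
$$\mu\eta_1-1\le\gamma,\qquad\mu\le2/m. \tag{3-9}$$
For $\mu\le2$, the first inequality follows from Lemma 3-7. For $\mu>2$ we have $d\ge w$, so the smallest bracket in 3-5 is nonpositive. This says that $(1-\mu\eta_1)^2\le1-2\eta_1\le\gamma^2$. The second inequality follows from the first.

Choose $\bar\eta\ge4$, depending only on $\lambda$ and $m$, such that
$$\log(2\eta/m)\le\tfrac14\eta\log(1/\gamma)\qquad\text{for all }\eta\ge\bar\eta. \tag{3-10}$$

**3-11 Lemma.** For large $L$, every present eigenvalue is less than $\bar\eta$.

**Proof.** Suppose that $\eta\in[\bar\eta,L]$ is present. Put $\nu=2/(L+m)$, so that $r_*=1-\nu m=\nu L-1$. Let $B=\eta/2$ if $\eta\le3L/4$, and $B=\eta/r_*$ otherwise. We first show that, for large $L$,
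$$\log|1-\mu\eta|\le\log r_*+B(\mu-\nu)\qquad\text{for all }\mu\ge1/(L+1), \tag{3-12}$$
where $\log0=-\infty$. Write $y=\mu\eta$, and note that $\log r_*=-(2m+o(1))/L$ as $L\to\infty$.

*Case $\eta\le3L/4$.* If $y\le1$, then
$$\log(1-y)-B(\mu-\nu)\le-\frac{3y}2+\frac{\nu\eta}2\le-4\Big(\frac3{2(L+1)}-\frac1L\Big)=-\frac{2+o(1)}L .$$
This suffices because $m<1/2$. If $y>1$, then $\log(y-1)-y/2\le\log2-3/2<-0.8$, while $\nu\eta/2\le3/4$. Again 3-12 holds for large $L$.

*Case $\eta>3L/4$.* The right side of 3-12 is at least
$$\log r_*+(y-1-r_*)/r_* .$$
This is the tangent to the concave function $\log(y-1)$ at $y=1+r_*$, which settles $y>1$. If $y\le1$, then $y\ge3L/(4L+4)$. The left side of 3-12 is then at most $-\log4+o(1)$, and the right side is at least $-5/4-o(1)$. Since $\log4>5/4$, 3-12 is proved.

Now put $b=m/r_*$, so that $b\le1\le B$ for large $L$. We claim that every step satisfies
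$$B\log|1-\mu\eta_1|+b\log|1-\mu\eta|\le(B+b)\log r_*. \tag{3-13}$$
If $\mu\eta_1\le1$, then $0\le1-\mu\eta_1\le r_*-m(\mu-\nu)$. Thus $\log|1-\mu\eta_1|\le\log r_*-b(\mu-\nu)$, and 3-13 follows from 3-12. If $\mu\eta_1>1$, then by 3-9 and 3-10 the left side of 3-13 is, for large $L$, at most
$$B\log\gamma+\log(2\eta/m)\le\tfrac12B\log\gamma\le2B\log r_*\le(B+b)\log r_* .$$
Inequality 3-13 contradicts 3-6 with $Q=(\|x^{\eta_1}\|^B\|x^\eta\|^b)^{1/(B+b)}$. ∎

**3-14 Lemma.** For large $L$, $\mu_k\ge2/L$ for all $k\le k_0$.

**Proof.** By Lemma 3-11, $\sum v^j\langle h,A_jh\rangle\le\bar\eta q$. All terms are nonnegative, so $\langle h,A_0h\rangle\le\bar\eta q/\lambda$. Put
$$\bar\mu=\frac{1-\lambda}{\bar\eta},\qquad C=\Big(\frac{2\bar\eta}m\Big)^2,\qquad\xi=\frac{(1-\lambda)\bar\mu}{2C},\qquad\underline s=\min_{j\in J}s^j.$$
We have $q>0$. By 3-9, $q_+\le Cq$ at every step, and $q_+\le q$ if $\mu\le\bar\mu$. If $\mu>\bar\mu$, then $\underline s_+\ge d\ge\bar\mu q/2$. Since $\sigma_+\ge(1-\lambda)\underline s_+$, it follows that
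$$\sigma_+\ge\xi q_+\quad\text{and}\quad\underline s_+\ge\xi q_+\qquad\text{if }\mu>\bar\mu. \tag{3-15}$$

We first bound $\sigma$ from below. If $\mu\le\bar\mu$, then 3-4 gives
$$\sigma_+\ge(1-\mu)\sigma+(1-\lambda)\mu w-\tfrac12\mu^2\bar\eta q\ge(1-\mu)\sigma+\mu\xi q .$$
Together with 3-15 and 1-18, this shows that each step reduces $\max\{0,\xi-\sigma/q\}$ to at most $L/(L+1)$ times its value. This quantity never exceeds $\xi$, and every index has infinitely many predecessors. It must therefore vanish. Thus $\sigma\ge\xi q$ at every index.

Next we bound $\underline s$. Put $\tau=2/L$ and $\delta=\tau(1+\xi/2)$. For large $L$,
$$\tau\bar\eta/\lambda\le\xi,\qquad\delta\le\xi,\qquad(1-\tau)\delta\ge\tau .$$
Since $w\ge(1+\xi)q$ and $\frac12\tau^2L=\tau$, we obtain
$$-\phi^0(\tau)\ge\delta q,\qquad-\phi^j(\tau)\ge(1-\tau)\underline s+\tau\sigma\quad(j\in J).$$
Hence
$$\underline s_+\ge d\ge-\theta(\tau)\ge\min\{\delta q,\ (1-\tau)\underline s+\tau\delta q\}.$$
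Together with 3-15, this shows that each step reduces $\max\{0,\delta-\underline s/q\}$ to at most $1-\tau$ times its value. As before, it vanishes, so $\underline s\ge\delta q$.

Finally, for $0\le t\le\tau$ and $j\in J$,
$$\phi^j(t)+tw\le-(1-\tau)\delta q+\tau q\le0\le\phi^0(t)+tw .$$
Thus $\theta=\phi^0$ on $[0,\tau]$, where $\dot\phi^0\le-w+\xi q<0$. Therefore $\mu\ge\tau$. ∎

**Proof of Theorem 3-2.** By Lemma 3-14 and 3-9, for large $L$ every step satisfies
$$|1-\mu\eta_1|\le\max\{1-2m/L,\ \gamma\}\le r_* .$$
This contradicts 3-6 with $Q=\|x^{\eta_1}\|$. Hence $\rho\le r^2$ for every $r\in(r_*,1)$. ∎

Let $R(\lambda,m,L)$ be the supremum of $\rho$ over all problems satisfying 1-3 with these constants, and over all infinite sequences generated with $\omega=1$. Let $R_{\rm reg}(\lambda,m,L)$ be the same supremum over regular problems.

**3-16 Corollary.** Fix $\lambda\in(0,1)$ and $m>0$.

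a) For every $L\ge\max\{2,m/\lambda\}$,
$$\frac{\min\{\lambda/2,m\}}{L+1}\le1-R\le1-R_{\rm reg}\le\frac{\min\{9\lambda/4,4m\}}L .$$

b) If $2m<\lambda$, then $R_{\rm reg}=\big(\frac{L-m}{L+m}\big)^2$ for all sufficiently large $L$.

c) As $L\to\infty$, $L(1-R_{\rm reg})\to\min\{2\lambda,4m\}$. In particular, the conclusion of Theorem 3-2 is false when $2m>\lambda$.

**Proof.** Part (a) follows from Theorems 2-1 and A-2, since $1-r_*^2\le4m/L$. Part (b) follows from Theorems 3-2 and A-2. In (c), Theorem A-2 gives the required bound on the upper limit. For the lower limit, assumptions 1-3 remain true when $m$ is replaced by any positive $\tilde m<\min\{m,\lambda/2\}$. Theorem 3-2 then gives $\liminf L(1-R_{\rm reg})\ge4\tilde m$. ∎

## CONCLUSION

Under assumptions 1-3, a small multiplier $\lambda$ and a small curvature $m$ contribute additively to the asymptotic number of iterations per digit. For regular problems with exact line search, $2m<\lambda$ and $L$ sufficiently large, the worst-case rate is that of steepest descent with curvatures between $m$ and $L$. We have not determined the least threshold $L_0$, nor whether Theorem 3-2 holds without regularity.

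## APPENDIX. AN EXAMPLE GIVING THE LOWER BOUNDS

Let $0<\lambda<1$, $m>0$, $m^0=m/\lambda$ and $L\ge\max\{2,m^0\}$. For $z=(y_1,y_2,y_3)$, consider problem 1-1 with
$$f^0(z)=(1-\lambda)y_3+\tfrac12(m^0y_1^2+Ly_2^2+m^0y_3^2),\qquad f^1(z)=-\lambda y_3+\tfrac12Ly_2^2. \tag{A-1}$$
This problem is regular, with $\hat z=0$, $v=(\lambda,1-\lambda)$ and $H=\operatorname{diag}(m,L)$. It satisfies 1-3. When $m^0<1$, it also satisfies the hypotheses of [8, Theorem 3-50] with the constants $m^0$ and $L$.

Put
$$F(r)=\frac{(1-r)(2Lr+1)}{1+r}.$$
Since $F(1/2)\ge1$ and $F(1)=0$, the equation $F(r)=\lambda$ has a largest root $r_\lambda$ in $(1/2,1)$.

**A-2 Theorem.** For problem A-1, there are strictly feasible starting points, arbitrarily near $\hat z$, from which algorithm 1-9 with $\omega=1$ gives
$$\lim_{i\to\infty}\Delta(z_{i+1})/\Delta(z_i)=\max\{r_*,r_\lambda\}^2 .$$
Moreover $1-r_\lambda^2\le9\lambda/(4L)$, and $L(1-r_\lambda^2)\to2\lambda$ as $L\to\infty$.

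We use the following form of the stable manifold theorem; see [3, Section 5]. Let $\Psi$ be a smooth map, not necessarily invertible, near a fixed point $\zeta$. Let $E$ be the sum of the generalized eigenspaces of $D\Psi(\zeta)$ for eigenvalues of modulus less than one. Then every neighborhood of $\zeta$ contains a $C^1$ manifold through $\zeta$, with tangent space $E$ there, whose orbits remain in that neighborhood and converge to $\zeta$.

**Proof.** The last two assertions follow from
$$1-r_\lambda^2=\lambda(1+r_\lambda)^2/(2Lr_\lambda+1),\qquad 1/2<r_\lambda<1 .$$

For the first, write $s=-f^1(z)\ge0$. Conditions 1-7 hold with
$$u^0=\frac{s+\lambda(1+m^0y_3)}{(m^0y_1)^2+(1+m^0y_3)^2},\qquad h=-\big(u^0m^0y_1,\ Ly_2,\ u^0(1+m^0y_3)-\lambda\big),$$
provided that $0<u^0<1$, which is true near $\hat z$. For $0\le t\le1$,
$$\phi^1(t)-\phi^0(t)=-(1-t)s-\tfrac12t^2m^0(h_1^2+h_3^2)\le0 .$$
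Thus the unique exact step is $\mu=w/\langle h,A_0h\rangle$ whenever this number is less than one.

Introduce the coordinates
$$e=L^2y_2^2,\qquad P=m^2y_1^2/e,\qquad S=s/e .$$
They determine $z$ up to the signs of $y_1$ and $y_2$, which do not matter. We have $y_3=e(S+1/(2L))/\lambda$, $u^0=\lambda+O(e)$ and $h_3=O(e)$. Hence $u^0$, $w/e$ and $\mu$ are rational functions of $(e,P,S)$, smooth near $e=0$ when $P\ge0$. At $e=0$,
$$w/e=(1-\lambda)S+P+1=\mu(m^0P+L).$$
One iteration is the map $\Psi$ given by
$$e_+=(1-\mu L)^2e,\qquad P_+=\frac{(1-\mu u^0m^0)^2}{(1-\mu L)^2}P,\qquad S_+=\frac{(1-\mu)S+\mu w/e-\mu^2L/2}{(1-\mu L)^2}. \tag{A-3}$$

Let $r=\max\{r_*,r_\lambda\}$. We seek a fixed point $\zeta=(0,P,S)$ with $\mu=(1+r)/L$, a number less than one. Substitution shows that it suffices to have either $P=0$ or $1-\mu m=r$, together with
$$(1-\lambda)S+(1-\mu m^0)P=r,\qquad(1-F(r))S=r(1+2m^0P/L). \tag{A-4}$$

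If $r=r_\lambda$, take $P=0$ and $S=r/(1-\lambda)$. In this case restrict $\Psi$ to the invariant plane $P=0$.

If $r=r_*>r_\lambda$, then $1-\mu m=r$ and $F(r)=m(2r+1/L)<\lambda$. As $r>1/2$, this implies $m^0<1$. Eliminate $S$ by the second equation of A-4. The left side of the first equation becomes a strictly increasing affine function of $P$, whose value at zero is less than $r$. Thus A-4 has a solution with $P>0$ and $S>0$.

In both cases $\Psi$ is smooth near $\zeta$. By A-3, the coordinate functional $e$ is a left eigenvector of $D\Psi(\zeta)$ with eigenvalue $r^2<1$. It therefore does not vanish identically on $E$, and the stable manifold contains points with $e>0$ arbitrarily near $\zeta$. Along their orbits $e>0$, $S>0$, $P\ge0$, and $u^0,\mu\in(0,1)$. These orbits are thus generated by the algorithm. On them $e_+/e\to r^2$, and $\Delta/e$ has a positive limit by A-1. This proves the theorem. ∎

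Finally, take $P=1$ and $S=0$, and let $e\to0$. Then $\mu\to2/(m^0+L)<1$, and one iteration lowers the cost by $\mu w/2=(2+o(1))e/(m^0+L)$. On the other hand, $\Delta\ge\frac12m^0y_1^2=e/(2\lambda m)$. For small $e$, the relative decrease is therefore at most $4\lambda^2m^0/L$. So the factor $\lambda^2$ cannot be removed from a one-step cost estimate valid at all feasible points near the solution, although Theorem 2-1 replaces it by $\lambda$ in the rate.
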